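# A TIGHT FACTORIAL LOWER BOUND ON CLOSED-FORM SOLUTIONS OF THE RECTILINEAR MULTIFACILITY MINIMAX LOCATION PROBLEM WITH FIXED COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how short an exact formula for the optimal value of the rectilinear multifacility minimax location problem can be. A formula may use max, min, absolute values and arbitrary differentiable functions, and must be defined on every feasible instance with positive weights. We determine exactly how often each fixed cost has to be written. With m old and n new facilities, all interacting, the size is Ω(m²(n+1)!), and this order is attained when there are no distance constraints. With distance constraints but no fixed costs between new facilities, the least size is $2^{\Theta(n)}$ for fixed m. Finally, an exact algorithm that uses rational arithmetic, max and min, but no branching, must write Ω(m²n!) bits on an instance of polynomial length.

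## 1. Introduction

Let m ≥ 2 old facilities stand at points $(a_i,b_i)$ of the plane, and let n ≥ 1 new facilities be placed among them. A *link* is a pair of facilities, at least one of which is new. We write $\rho_e$ for the rectilinear distance between the ends of link e. A *pattern* consists of a nonempty set E of links and a subset C ⊆ E. It is *complete* if E contains every link. Problem (P1) is

$$\text{minimize } \max_{e\in E}\,(v_e\rho_e+h_e)\quad\text{subject to } \rho_e\le c_e \text{ for all } e\in C. \tag{1.1}$$

The *data* are the coordinates $a_i,b_i$, the weights $v_e>0$, the fixed costs $h_e\ge0$ and the bounds $c_e\ge0$. An *instance* is a data vector for which the constraints can be met. Its optimal value is denoted by λ\*.

Several cases of (P1) have been solved in closed form. Elzinga and Hearn [6] and Francis [8] did so for one new facility, equal weights and no bounds. Krivulin [15] gives a formula with O(m²) terms for one new facility with general weights, fixed costs and bounds.

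For several new facilities, Dearing and Francis [4] used shortest paths, assuming that links between new facilities have no fixed costs. Francis, Lowe and Ratliff [9] characterized the consistency of distance constraints by path inequalities. Ichimori [12] admitted fixed costs on all links and solved (P1) in time O(n max(m log m, n³)) by Megiddo's parametric search [16]. Later sequential and parallel algorithms for closely related problems on trees appear in [7] and [1].

Parametric search branches on comparisons and does not yield a formula. Our aim is to find out how far Ichimori's solution can be improved toward a closed form.

We take a wide view of closed forms. A *formula* is a finite rooted tree whose leaves carry data or real constants. Each inner node applies max, min, the absolute value, or any function of finitely many arguments that is differentiable on an open domain. Thus arithmetic, exp, log and roots of positive numbers are allowed, while the sign function and division by zero are not. The *size* is the number of leaves. A *formula for λ\** must be defined, and equal to λ\*, on every instance of the given pattern.

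The results are the following.

(i) For every pattern we find the least possible number of occurrences of each $h_e$ in a formula for λ\*. For a complete pattern with C = ∅ the least size is Θ(m²(n+1)!), and listing all paths is optimal within a factor of 6. The lower bound holds for every C.

(ii) The fixed costs added in [12] are what makes the size factorial. For the problem of Dearing and Francis, with a complete pattern and C = E, the least size lies between $2^{n+1}-1$ and $m^25^{n+o(n)}$.

(iii) Reusing intermediate results does not help when bits are counted. For complete patterns, an exact algorithm with rational arithmetic, max and min but no branching writes Ω(m²n!) bits on some instance of polynomial length.

We know of no earlier lower bound on closed forms for (P1). A standard approach is to count linear pieces along a line, but a parametric shortest path length has only $n^{\Theta(\log n)}$ pieces in the worst case [3], [10]. The exponential bounds of Jerrum and Snir [13] concern other problems and forbid subtraction. We measure instead the dimension, over the rationals, of the span of the slopes of λ\*. The use of such a dimension with algebraically independent coefficients goes back to Shoup and Smolensky [18], who applied it to linear circuits.

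Section 2 proves (i). Section 3 proves (ii) and treats two easier cases. Section 4 proves (iii), and Section 5 gives an example.

## 2. Reduction of (P1) and Lower Bound

Put $u_e=1/v_e$. For T ⊆ E write $u(T)=\sum_{e\in T}u_e$, and use the same notation for other quantities indexed by links.

A *chain* is the link set of a simple path in E that joins two distinct old facilities and has only new facilities as inner nodes. Let D(P) be the rectilinear distance between the ends of chain P. We say that P *supports* a nonempty set T if T ⊆ P and P∖T ⊆ C. A set T ⊆ E is *basic* if it is a single link or is supported by some chain. Let $N_e$ be the number of basic sets containing e.

For basic T, let $R_T$ be the largest of the numbers D(P) − c(P∖T) over the chains P supporting T. If |T| = 1, include 0 among these numbers. The first lemma restates the path conditions of [4], [9] and [12].

**Lemma 2.1.** On every instance,

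$$\lambda^*=\max_{T\text{ basic}}\ \frac{R_T+\sum_{e\in T}h_e/v_e}{\sum_{e\in T}1/v_e}. \tag{2.1}$$

**Proof:** Give link e the length $L_e=\min((\lambda-h_e)u_e,\,c_e)$, where $c_e=\infty$ for e ∉ C. A placement is feasible and costs at most λ exactly when $\rho_e\le L_e$ for all e ∈ E. We claim that such a placement exists if and only if

$$\lambda\ge\max_e h_e\quad\text{and}\quad L(P)\ge D(P)\text{ for every chain }P. \tag{2.2}$$

Necessity follows from $\rho_e\ge 0$ and the triangle inequality.

For sufficiency use the coordinates x+y and x−y, in which the rectilinear distance is the larger of the two absolute coordinate differences. Let δ be the shortest path distance in E for the nonnegative lengths $L_e$, and put $\alpha_i=a_i+b_i$. A simple path between old facilities splits into chains, so $\delta(i,i')\ge|\alpha_i-\alpha_{i'}|$. Hence the function $\min_i(\alpha_i+\delta(i,\cdot))$ equals $\alpha_i$ at old facility i, and it changes by at most $L_e$ along link e. Take it as the first coordinate, and obtain the second from $a_i-b_i$ in the same way. Components without an old facility are put at the origin. This proves the claim.

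The inequality L(P) ≥ D(P) says that

$$\sum_{e\in T}(\lambda-h_e)u_e+c(P\setminus T)\ge D(P)$$

for all T ⊆ P with P∖T ⊆ C. For T = ∅ this holds because the instance is feasible. Solving the other inequalities for λ, and adding $\lambda\ge h_e$, gives (2.1). Q.E.D.

Formula (2.1) contains $h_e$ exactly $N_e$ times. We shall show that none of these occurrences can be saved.

Let $\mathbf 1_y$ be the unit vector of datum y, and let Φ be a function of the data. A real number κ is a *rate* of y for Φ at $I_0$ if there are a vector ξ, a number $\kappa_0$ and an interval of positive length such that, for each t in the interval,

$$\Phi\big(I_0+\varepsilon(\xi+t\mathbf 1_y)\big)=\Phi(I_0)+\varepsilon(\kappa_0+\kappa t)\quad\text{for all small }\varepsilon>0. \tag{2.3}$$

**Lemma 2.2.** Let Φ be a formula defined at $I_0$. If y has r rates for Φ at $I_0$ that are linearly independent over ℚ, then at least r leaves of Φ carry y.

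**Proof:** Every subformula is defined and continuous near $I_0$. We claim that there are real numbers $\gamma_x$, one for each leaf x carrying a datum, with the following property. For every direction η, the right derivative of $\Phi(I_0+\varepsilon\eta)$ at ε = 0 exists and equals

$$\sum_x\sigma_x\gamma_x\eta_x\qquad\text{with all }\sigma_x\in\{-1,0,1\}. \tag{2.4}$$

Here $\eta_x$ is the component of η for the datum at x. The $\sigma_x$ may depend on η, but the $\gamma_x$ do not.

We use induction on the tree. The claim is clear for a leaf. At an inner node the arguments have disjoint sets of leaves, and there are three cases.

- At a differentiable node, the chain rule multiplies the numbers $\gamma_x$ of each argument by a partial derivative. That derivative is evaluated at the values taken at $I_0$, so it is independent of η.
- At a max or min node, the right derivative is that of one of the arguments. We set $\sigma_x=0$ in the others.
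- At an absolute value, the right derivative is that of the argument or its negative.

This proves the claim.

Now let κ be a rate, and apply (2.4) to $\eta=\xi+t\mathbf 1_y$. There are finitely many vectors σ, so two distinct values of t give the same σ. Subtracting the two derivatives and using (2.3), we get

$$\kappa=\sum_{x\text{ carries }y}\sigma_x\gamma_x .$$

Thus every rate lies in the ℚ-span of the numbers $\gamma_x$ at the leaves carrying y. The dimension of this span is at most the number of those leaves. Q.E.D.

Next we construct one instance at which many rates appear together. Fix the weights and real numbers $z_1,\dots,z_m$, and put old facility i at $(z_i,0)$. Let $\ell_e$ be the length of link e when all new facilities are at the origin. Choose $\lambda_0>\max_e v_e\ell_e$, and define $I_0$ by

$$h_e=\lambda_0-v_e\ell_e\quad(e\in E),\qquad c_e=\ell_e\quad(e\in C). \tag{2.5}$$

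**Lemma 2.3.** Let P be a chain from i to i′ with $z_i\le0\le z_{i'}$. Let P support T, and let f ∈ T. Define ξ to have component 1 for $a_{i'}$, component $-v_e$ for each $h_e$ with e ∉ P, component 1 for each $c_e$ with e ∈ C∖(P∖T), and component 0 elsewhere. Then for 0 ≤ t ≤ 1/u(T) and all small ε ≥ 0, the vector $I_0+\varepsilon(\xi+t\mathbf 1_{h_f})$ is an instance, and

$$\lambda^*=\lambda_0+\varepsilon\theta,\qquad\text{where }\theta=\frac{1+tu_f}{u(T)}. \tag{2.6}$$

In particular, $u_f/u(T)$ is a rate of $h_f$ for λ\* at $I_0$.

**Proof:** The fixed costs remain positive for small ε. Put

$$r_f=(\theta-t)u_f,\qquad r_e=\theta u_e\ \ (e\in T\setminus\{f\}),\qquad r_e=0\ \ (e\in P\setminus T).$$

Since θ ≥ 1/u(T) ≥ t, these numbers are nonnegative. Their sum is $\theta u(T)-tu_f=1$.

Walk along P from i. Place each new facility met at (εs, 0), where s is the sum of $r_e$ over the links passed so far. Leave the other new facilities at the origin. Each link e of P then has length $\ell_e+\varepsilon r_e$. Every facility, including i′, has moved to the right by an amount between 0 and ε. So every other link has length at most $\ell_e+\varepsilon$.

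All bounds are therefore met. The links of T cost exactly $\lambda_0+\varepsilon\theta$, and all other links cost at most $\lambda_0$. Hence $\lambda^*\le\lambda_0+\varepsilon\theta$.

For the reverse inequality, note that the perturbed data satisfy

$$D(P)=\ell(P)+\varepsilon,\qquad c(P\setminus T)=\ell(P\setminus T),\qquad \sum_{e\in T}h_eu_e=\lambda_0u(T)-\ell(T)+\varepsilon tu_f .$$

So the term of T in (2.1) is at least $\lambda_0+\varepsilon\theta$. Q.E.D.

**Lemma 2.4.** If the numbers $u_e$ are algebraically independent over ℚ, then the numbers 1/u(T), ∅ ≠ T ⊆ E, are linearly independent over ℚ.

**Proof:** A rational relation $\sum_T q_T/u(T)=0$ would be an identity of rational functions in the variables $u_e$. The hyperplanes u(T) = 0 are distinct. Multiply the identity by $u(T_0)$, and evaluate it at a point that lies on the hyperplane of $T_0$ and on no other. This gives $q_{T_0}=0$. Q.E.D.

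**Theorem 2.1.** For every pattern and every f ∈ E, each formula for λ\* contains $h_f$ at least $N_f$ times. Formula (2.1) attains all these bounds simultaneously.

**Proof:** Choose algebraically independent positive numbers $u_e$, and take $z_1=\dots=z_m=0$ in (2.5). Lemma 2.3 now applies to every chain. So $u_f/u(T)$ is a rate of $h_f$ at $I_0$ for every supported set T containing f.

Raising $h_f$ alone by εt, with t ≥ 0, raises λ\* from $\lambda_0$ to $\lambda_0+\varepsilon t$. So $1=u_f/u(\{f\})$ is a rate as well.

We thus have one rate for each basic set containing f. By Lemma 2.4 these $N_f$ rates are linearly independent over ℚ. All the perturbed vectors are instances, so these are also rates for any formula for λ\*. Lemma 2.2 completes the proof. Q.E.D.

**Theorem 2.2.** Let the pattern be complete, and put

$$S=|E|+\binom m2\sum_{k=1}^n(k+1)\frac{n!}{(n-k)!}=\Theta\big(m^2(n+1)!\big). \tag{2.7}$$

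Every formula for λ\* has size at least S. If C = ∅, there is one of size at most 6S.

**Proof:** There are $\binom m2 n!/(n-k)!$ chains with k new facilities, and each has k+1 links. Chains and single links are always basic, so $\sum_fN_f\ge S$.

If C = ∅, there are no other basic sets. The term of T in (2.1) then has 4|T| leaves outside $R_T$. The expression $R_T$ has four leaves for a chain and one for a single link, hence at most 2|T|. Q.E.D.

**Remark 2.1.** For n = 1 we have S = m². So the quadratic length of the single facility formula in [15] cannot be improved.

**Remark 2.2.** The factorial growth does not depend on old facilities coinciding. Take a complete pattern with C = ∅, and choose distinct nonzero $z_i$, of which ⌊m/2⌋ are negative. Then $I_0$ is an interior point of the set of instances. Apply the proof to the chains that join opposite sides and visit all new facilities. It shows that a formula valid merely in a neighbourhood of $I_0$ has size at least ⌊m²/4⌋(n+1)!. The weights of $I_0$ may be taken arbitrarily close to 1.

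**Remark 2.3.** Optimal locations are also long to write. Suppose that 2n formulas give the coordinates of an optimal placement on every instance of a complete pattern. Substituting them in the objective of (1.1) uses each of them m+n−1 times, and adds one occurrence of each $h_e$. Their total size is therefore at least (S−|E|)/(m+n−1).

**Remark 2.4.** Consider a parallel computation that uses our operations, each with at most two arguments, and may reuse its results. If it takes Δ rounds, it unfolds into a formula of size at most $2^\Delta$. For complete patterns this gives Δ ≥ log₂S = Ω(n log n), whatever the number of processors. For C = ∅, a balanced evaluation of (2.1) takes log₂S + O(log(n+1)) rounds.

## 3. Special Cases

In this section the pattern is complete and n ≥ 2. A formula need only be valid on the class of instances being discussed.

For $\lambda\ge\max_e h_e$, let $\delta_\lambda(j,k)$ be the shortest path distance between new facilities j and k. Here only links between new facilities are used, with the lengths $L_e$ of Lemma 2.1.

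**Lemma 3.1.** Suppose that on a class of instances, for all j, k and all $\lambda\ge\max_e h_e$,

$$\delta_\lambda(j,k)=\min_q\,(A_{jkq}\lambda+B_{jkq}).$$

Here the $A_{jkq}$ and $B_{jkq}$ are formulas of total size Z, and each $A_{jkq}$ is either zero throughout the class or positive throughout it. Then λ\* has a formula of size O(m²Z) on this class.

**Proof:** The chain inequalities in (2.2) are equivalent to

$$L_{ij}+\delta_\lambda(j,k)+L_{i'k}\ge|a_i-a_{i'}|+|b_i-b_{i'}|$$

for all old i ≠ i′ and all new j, k, with j = k allowed. Expand the three minima on the left. This gives at most four linear inequalities in λ for each (i, i′, j, k, q).

In each of them the coefficient of λ is always zero or always positive. Those with coefficient zero hold at λ\*, hence for all λ, and may be dropped. Solve the others for λ, and take the maximum of the results and of the $h_e$. Since Z ≥ n², the size is O(m²Z). Q.E.D.

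We shall also use a standard fact: a shortest path distance on n nodes, with nonnegative lengths, has a formula of size $n^{O(\log n)}$. Indeed, doubling the permitted number of links multiplies the size by at most 2n.

**Theorem 3.1.** Let C = E, and consider the instances in which $h_e=0$ for every link between new facilities. The least size of a formula for λ\* on this class is at least $2^{n+1}-1$ and at most $m^2\,5^n\,n^{O(\log n)}$. Both bounds also hold for the problem of Morris [17], in which all fixed costs vanish.

**Proof:** It suffices to prove the lower bound for the smaller class and the upper bound for the larger one.

(i) *Lower bound.* Fix a chain P from old facility 1 to old facility 2 through all new facilities. Choose algebraically independent positive numbers $u_e$ with $u_e>u(P)$ for all e ∉ P. Let $I_0$ have these weights, with all other data zero.

For nonempty T ⊆ P, let ξ have component 1 for every $c_e$ with e ∉ P∖T, and component 0 elsewhere. Consider $I_0+\varepsilon(\xi+t\mathbf 1_{a_2})$ with 0 ≤ t ≤ 1. Place the new facilities in the order of P on the segment from (0,0) to (εt,0). Give each link e ∈ T the length $\varepsilon tu_e/u(T)$, and each link of P∖T the length 0.

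This placement is feasible, and the links of T cost εt/u(T). A link e ∉ P has length at most εt, so it costs at most $\varepsilon t/u_e\le\varepsilon t/u(T)$. Together with (2.1), this gives λ\* = εt/u(T).

Hence all $2^{n+1}-1$ numbers 1/u(T) are rates of $a_2$ at $I_0$. Lemmas 2.2 and 2.4 give the bound.

(ii) *Upper bound.* We use a parity argument of the kind familiar from the postman problem [5]. Let U be a set of new facilities of even cardinality. Define A(U) as the minimum, over all partitions of U into pairs, of the sum of the distances within the pairs. Distances here are shortest path distances among the new facilities for the lengths $u_e$. Define B(U) in the same way for the lengths $c_e$. Then A(∅) = B(∅) = 0, and A(U) > 0 for U ≠ ∅.

Write U′ for the symmetric difference U △ {j} △ {k}. We claim that

$$\delta_\lambda(j,k)=\min_U\,\big(\lambda A(U)+B(U')\big). \tag{3.1}$$

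For j = k both sides are zero, so let j ≠ k. Take a shortest simple path from j to k. Colour a link red if its length is $\lambda u_e$, and blue otherwise. Let U be the set of ends of the maximal red subpaths. Then U′ is the set of ends of the maximal blue subpaths. So the path has length at least λA(U) + B(U′).

Conversely, fix U. The pairs attaining A(U) and B(U′) form a multigraph in which exactly j and k have odd degree. It therefore contains a path from j to k, and $\delta_\lambda(j,k)\le\lambda A(U)+B(U')$. This proves (3.1).

For |U| = 2r ≥ 4, write A(U) as the minimum of A(W) + A(U∖W) over the subsets W ⊂ U of cardinality 2⌊r/2⌋. Let φ(r) be the largest number of distance terms that this recursion uses on a set of at most 2r points. Then

$$\varphi(1)=1,\qquad \varphi(r)\le2\cdot4^r\varphi(\lceil r/2\rceil),$$

so $\varphi(r)\le4^{2r}r^{O(1)}$. Thus A(U), and likewise B(U), has a formula of size $4^{|U|}n^{O(\log n)}$.

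Finally, $\sum_U4^{|U|}\le5^n$, and U ↦ U′ is a bijection. Lemma 3.1 applies with $Z=5^nn^{O(\log n)}$. Q.E.D.

For comparison we record two cases in which known methods give much shorter formulas. The first is essentially contained in [4] and [9]. The second is the unit weight case of Section 3 of [12], treated in the manner of Karp [14].

**Theorem 3.2.** There is a formula for λ\* of size $m^2n^{O(\log n)}$ in each of the following cases:

(i) the links between new facilities have neither fixed costs nor bounds;

(ii) all weights equal 1.

**Proof:** In case (i), $\delta_\lambda(j,k)$ is λ times the shortest path distance for the lengths $u_e$. Lemma 3.1 applies.

In case (ii), consider walks from j to k among the new facilities with at most $2^p$ steps. Each step is either red, with charge $-h_e$, or blue, with charge $c_e$. Blue steps are allowed only on links of C. Let $B^p_r(j,k)$ be the least total charge of such a walk with exactly r red steps. We omit this quantity if there is no such walk, which depends only on the pattern. Then

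$$B^{p+1}_r(j,k)=\min_{l,s}\big(B^p_s(j,l)+B^p_{r-s}(l,k)\big).$$

Up to p = ⌈log₂n⌉, each level multiplies the size by O(n²). At that level $\delta_\lambda(j,k)=\min_r(r\lambda+B^p_r(j,k))$, because the lengths $L_e$ are nonnegative. Lemma 3.1 applies again. Q.E.D.

## 4. Algorithms with Few Comparisons

A formula cannot store an intermediate result, whereas recurrences such as those of Bellman and Ford can. We now allow this.

For a fixed pattern, an *algorithm* is a finite tree of instructions. An instruction introduces a rational constant, applies one of +, −, ×, ÷, max, min to data or earlier results, or is a *test*. A test compares two numbers and branches two ways. Max and min do not count as tests. On every rational instance the algorithm must return λ\* without dividing by zero. The *length* of a rational number is the number of bits of its numerator and denominator in lowest terms.

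Hertrich and Sering [11] study algorithms without branching when only affine operations and maxima are allowed. In that setting, Averkov, Hojny and Merkert [2] bound the depth by means of primes that do not divide the denominators of the coefficients. We also use primes, in place of the linear independence of Section 2.

Let the pattern be complete. Let $H=\binom m2n!$ be the number of chains that visit all new facilities. The asymptotic bounds below refer to m+n → ∞.

**Lemma 4.1.** There are integers $1\le u_e\le|E|H$ such that the primes p dividing u(P) for at least one chain P satisfy $\sum\log p=\Omega(H)$.

**Proof:** Choose the $u_e$ independently and uniformly in the stated range. Fix a prime p ≤ H/4, and let X count those of the H chains for which p divides u(P).

Suppose first that the residues of the $u_e$ modulo p are exactly uniform. Two distinct nonzero 0–1 vectors are linearly independent modulo p. So the residues of the sums u(P) are uniform and pairwise independent. Then X has mean H/p ≥ 4 and variance at most H/p, and Chebyshev's inequality gives Pr(X = 0) ≤ 1/4.

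The true distribution of the residues is within total variation distance |E|·p/(|E|H) ≤ 1/4 of the uniform one. Hence Pr(X > 0) ≥ 1/2.

The expected value of the sum in the lemma is thus at least $\frac12\sum_{p\le H/4}\log p$. This is Ω(H) by Chebyshev's estimate for the primes. Q.E.D.

Take the weights $v_e=1/u_e$ of this lemma. Let $I_0$ be the instance (2.5) with all $z_i=0$ and $\lambda_0=1$. Its length is polynomial in m and n.

**Theorem 4.1.** Let the pattern be complete.

(i) In the run on $I_0$ of any algorithm without tests, the constants and divisors have total length Ω(m²n!).

(ii) Suppose that an algorithm computes its divisors from weights and constants alone. Suppose also that every run with the above weights makes at most τ tests, and uses constants and divisors of total length at most K. Then $2^\tau K=\Omega(m^2n!)$.

**Proof:** (i) Let M be the product of all $u_e$, the denominators of the constants, and the absolute numerators of the divisors in the run on $I_0$. The data and constants lie in the ring ℤ[1/M], and so do the reciprocals of the divisors. Hence every number in the run lies in this ring.

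For a chain P, take ξ from Lemma 2.3 with T = P and t = 0. Its components lie in ℤ[1/M]. By induction, so does the right derivative at ε = 0 of every number computed on $I_0+\varepsilon\xi$. This follows from the sum, product and quotient rules, and from the fact that max and min select the derivative of one argument.

By (2.6), the derivative of the output is 1/u(P). So every prime factor of u(P) divides M, and Lemma 4.1 gives log M = Ω(H). The factors $u_e$ contribute at most |E| log(|E|H) = o(H) to log M. This proves (i).

(ii) At most $2^\tau$ paths of the tree are followed on instances with these weights. On each path the divisors are fixed nonzero numbers. Form M as before, using all these paths. Then $\log_2M\le2^\tau K+o(H)$.

For each chain P, some one path is followed by $I_0+\varepsilon\xi$ for a sequence of positive rationals ε → 0. Delete the tests from that path. What remains is a computation that is defined and continuous at $I_0$, and it agrees with λ\* along the sequence. Its output therefore has right derivative 1/u(P). As in (i), it follows that log M = Ω(H). Q.E.D.

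**Remark 4.1.** The parametric search of [12] divides only by constants, weights and differences of slopes, so part (ii) covers it. Every algorithm of this kind with K polynomial in m and n needs log₂n! − O(log mn) tests on some instance, even if max and min are free.

**Remark 4.2.** Theorem 4.1 counts bits. It gives no superpolynomial bound on the number of operations when arbitrarily long numbers have unit cost. None of our lower bounds concerns approximate solutions.

## 5. Numerical Example

Let m = n = 2, with a complete pattern and C = ∅. Call the old facilities 1, 2 and the new ones p, q. There are five links and four chains:

1–p–2, 1–q–2, 1–p–q–2, 1–q–p–2.

Each link lies on two chains, so $N_e=3$ for all e and S = 15.

Take $u_{pq}=1$, $u_{1p}=u_{2q}=\sqrt2/2$ and $u_{1q}=u_{2p}=\sqrt3/2$. Put both old facilities at the origin, and let all fixed costs equal 1. The three basic sets containing the link pq give $h_{pq}$ the rates

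$$1,\qquad\frac1{1+\sqrt2}=\sqrt2-1,\qquad\frac1{1+\sqrt3}=\frac{\sqrt3-1}2 .$$

These are linearly independent over ℚ, so every formula for λ\* contains $h_{pq}$ at least three times.

With unit weights the rates become 1, 1/3, 1/3. If D is the distance between the old facilities, the two long chains can then be merged into the single term

$$\frac{D+h_{pq}+\max(h_{1p}+h_{2q},\ h_{1q}+h_{2p})}3 .$$

Theorem 3.2(ii) rests on merging of this kind. Theorem 2.1 shows that, for general weights, no rewriting saves even one occurrence of a fixed cost. For m = n = 3, (2.7) gives S = 156. For m = 2 and n = 10, it gives S = 98,641,075.
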